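# Smoothness of Variable Projection without Separation for Multi-Snapshot Spike Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-projection objective of spike deconvolution depends on the spike locations only through the projector onto the span of the shifted point spread functions (PSFs). Its derivatives are usually bounded through the condition number of a Vandermonde matrix, which diverges when spikes approach each other. It is shown that the condition number can be removed altogether. For every PSF with a log-concave power spectrum and every spike configuration, the first derivative of the projector is $O(B)$ in Frobenius norm and the second is $O(B^2)$ in nuclear norm, where $B$ is the sampling bandwidth. The constants are absolute, and in particular independent of the number $K$ of spikes. Other PSFs pay a factor measuring their distance from log-concavity. From the maximum displacement to the spectral norm, the Lipschitz constant is $O(B\log K)$, and the logarithm is necessary. The motion of a single spike is bounded by a Poincaré constant of the power spectrum, with equality attained for the Dirac PSF. These estimates give a global bound on the Hessian of the objective and a basin of convexity with no separation hypothesis. They also show that the signal subspace is approximated within $\varepsilon$ on a grid of step proportional to $\varepsilon/B$, for every $K$, if grid points may be repeated.

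## 1 Introduction

### 1.1 Problem Formulation

We use the measurement model of Kalra, Ferreira Da Costa and Lee [1]. The spectrum of a real PSF $g$ is sampled at $f_i=\frac{2i-N-1}{2T}$, $i\in[N]$, so the sampling bandwidth is $B=N/T$. With $\omega_i=2\pi f_i$, the $L$ snapshots of $K$ spikes at $\boldsymbol\tau\in\mathbb R^K$ are

$$
\mathbf Y=\mathbf A_{\boldsymbol\tau}\mathbf X+\mathbf Z,\qquad 
\mathbf A_{\boldsymbol\gamma}=[\mathbf a(\gamma_1),\dots,\mathbf a(\gamma_K)],\qquad 
[\mathbf a(t)]_i=\widehat g(f_i)e^{-\mathsf j\omega_it}. \tag{1}
$$

Here $\mathbf X$ contains the amplitudes and $\mathbf Z$ is noise. Eliminating $\mathbf X$ from the least-squares fit leaves the objective called VarProSD in [1],

$$
\ell(\boldsymbol\gamma)=\frac1{2L}\|\mathbf P_{\boldsymbol\gamma}^\perp\mathbf Y\|_{\mathrm F}^2, \tag{2}
$$

where $\mathbf P_{\boldsymbol\gamma}$ is the orthogonal projector onto the range of $\mathbf A_{\boldsymbol\gamma}$ and $\mathbf P_{\boldsymbol\gamma}^\perp=\mathbf I-\mathbf P_{\boldsymbol\gamma}$.

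Throughout, $1\le K\le N-1$ and the sampled power spectrum $p_i=|\widehat g(f_i)|^2$ is positive. Since $g$ is real, $p_i=p_{N+1-i}$. If a location $t$ occurs $m$ times modulo $T$, its columns are replaced by $\mathbf a(t),\dots,\mathbf a^{(m-1)}(t)$. With this convention $\mathbf P_{\boldsymbol\gamma}$ is real analytic on $\mathbb R^K$ (Section 3.1).

Let a dot denote differentiation along a line in $\mathbb R^K$. The formula of Golub and Pereyra [2] gives

$$
\|\dot{\mathbf P}_{\boldsymbol\gamma}\|\le\|\dot{\mathbf A}_{\boldsymbol\gamma}\|\,\|\mathbf A_{\boldsymbol\gamma}^\dagger\|. \tag{3}
$$

For a cluster of $m$ spikes at spacing $\Delta\ll1/B$, the last factor grows like $(B\Delta)^{1-m}$ [3]. Analyses based on (3) therefore keep both the true spikes and the iterates well separated. We ask whether this growth is real: *how fast can $\mathbf P_{\boldsymbol\gamma}$ turn, and how large can the curvature of $\ell$ be, over all configurations of arbitrarily many spikes?*

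### 1.2 Related Work

In [1], the Hessian of (2) is bounded above and below near well-separated spikes by means of Beurling–Selberg approximations. Separation is also assumed in the analysis of the joint objective in [4]. Michelena, Ferreira Da Costa and Picheral [5] treat variable projection for general dictionaries of full column rank, with bounds that involve the inverse Gram matrix. None of these estimates is uniform up to collisions.

The continuity of the span of exponentials across collisions is classical. So is the polynomial description of its orthogonal complement [6], which we use. Batenkov, Diederichs, Goldman and Yomdin [3] compare the subspace of a cluster with its confluent limit. Their constants depend on the cluster size through the smallest eigenvalue of a Hilbert matrix.

A related question arises in learning Fourier-sparse signals: how fine must a grid be for every sum of $K$ exponentials to be approximated, with relative error $\varepsilon$, by $K$ grid exponentials? Chen, Kane, Price and Song [7] obtained a step of order $K^{-O(K^2)}$. Cai, Chen, Shao and Wang [8, Theorem 4.1] improved it to order $\varepsilon/K^2$, in units of the Rayleigh length.

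Moving the zeros of a bandlimited function is an old device in nonharmonic Fourier analysis. Alexander and Redheffer [9] showed that summable perturbations preserve the excess of an exponential system. Sedletskii [10] treated $\ell_p$ perturbations of sequences with boundedly many points per unit interval. In view of [8, 9], we do not claim as new the order of magnitude of our one-spike bound for the Dirac PSF. Moving spikes one at a time, however, loses a factor $\sqrt K$ in the Euclidean metric and a factor $K$ in the maximum metric. Our main task is to avoid these losses with no restriction on clustering.

### 1.3 Contributions

1. **Motion of one spike.** For every PSF, the speed of the projector is bounded by a Poincaré constant of the power spectrum, wherever the other spikes lie. We determine the exact maximal speed for the flat and binomial spectra (Theorem 1).

2. **Motion of all spikes.** Our main result bounds the first two derivatives of the projector in the Euclidean metric, independently of $K$ and of the separation. In the maximum metric, the exact order of growth is $\log K$ (Theorems 2 and 3). We know of no earlier estimates of this kind.

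3. **Geometry of the objective.** The gradient of (2) is Lipschitz on all of $\mathbb R^K$ with a constant that does not involve $K$ (Theorem 4). Every nondegenerate configuration has a quantified basin of convexity (Theorem 5).

4. **Discretization.** The grid step $\varepsilon/K^2$ of [8] is improved to $\varepsilon/\sqrt{K\log K}$ with distinct grid points, and to $\varepsilon$ with repeated ones (Theorem 6).

### 1.4 Mathematical Notation

For matrices and operators, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The first two derivatives of $t\mapsto\mathbf P_{\boldsymbol\gamma+t\mathbf v}$ at $0$ are $\dot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]$ and $\ddot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]$. We set $h=2\pi/T$ and $W=\pi B$, so that $\omega_{i+1}-\omega_i=h$ and $|\omega_i|<W$.

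### 1.5 Organization of the paper

Section 2 states the results. Section 3 develops estimates for trigonometric polynomials with prescribed zeros, and Section 4 derives the theorems from them. Section 5 discusses limitations. The appendices contain the classical results we quote and two computations.

## 2 Main Results

Two quantities describe the PSF. Let $s_g$ be the smallest number such that

$$
\min_{c\in\mathbb C}\sum_ip_i|\Psi_i-c|^2\le s_g^2\sum_ip_i|\psi_i|^2
\quad\text{whenever}\quad \Psi_{i+1}-\Psi_i=\tfrac h2(\psi_i+\psi_{i+1})\ \ (i<N). \tag{4}
$$

Thus $s_g^2$ is the Poincaré constant of the power spectrum, with primitives computed by the trapezoidal rule. Let $\chi\ge1$ be the smallest number for which a positive log-concave sequence $\bar p$ satisfies

$$
p_i\le\bar p_i\le\chi^2p_i,\qquad i\in[N]. \tag{5}
$$

The Dirac PSF and every Gaussian PSF have $\chi=1$ at every bandwidth. In general, $\chi^2\le\max_ip_i/\min_ip_i$.

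### 2.1 Motion of the Signal Subspace

**Theorem 1 (Motion of one spike).** *For every $\boldsymbol\gamma\in\mathbb R^K$ and $k\in[K]$, the matrix $\partial\mathbf P_{\boldsymbol\gamma}/\partial\gamma_k$ has rank at most two, and*

$$
\|\partial\mathbf P_{\boldsymbol\gamma}/\partial\gamma_k\|\le s_g .
$$

*(a) For the Dirac PSF, $s_g=\frac\pi T\cot\frac\pi{2N}<2B$. The bound is attained by a configuration of $N-1$ distinct spikes.*

*(b) If $p_i=\binom{N-1}{i-1}$, then $s_g=\frac\pi T\sqrt{N-1}$. The bound is attained for $K=1$.*

*(c) If $p$ is log-concave, then $s_g\le18B_{\mathrm{eq}}$, where $B_{\mathrm{eq}}=\sum_ip_i/(T\max_ip_i)$.*

The proof is in Section 4.1.

**Interpretation:** An isolated spike turns its subspace at speed $(\sum p_i\omega_i^2/\sum p_i)^{1/2}$. For the Dirac PSF and large $N$, this is about $\pi B/\sqrt3$. The worst possible neighbors thus raise the speed by the factor $\sqrt{12}/\pi\approx1.10$. For the binomial spectrum, a discrete analogue of the Gaussian, they never raise it.

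**Theorem 2 (Motion of all spikes).** *There is an absolute constant $c_1$ such that, with $\beta=c_1\chi B$, all $\boldsymbol\gamma,\mathbf v\in\mathbb R^K$ satisfy*

$$
\|\dot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]\|_{\mathrm F}\le\beta\|\mathbf v\|_2, \tag{6}
$$

$$
\|\ddot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]\|_*\le\beta^2\|\mathbf v\|_2^2, \tag{7}
$$

$$
\|\dot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]\|\le\beta\log(K+1)\,\|\mathbf v\|_\infty. \tag{8}
$$

The proof is in Section 4.2. Integrating along a segment gives, for any two configurations,

$$
\|\mathbf P_{\boldsymbol\gamma}-\mathbf P_{\boldsymbol\tau}\|_{\mathrm F}\le\beta\|\boldsymbol\gamma-\boldsymbol\tau\|_2,\qquad
\|\mathbf P_{\boldsymbol\gamma}-\mathbf P_{\boldsymbol\tau}\|\le\beta\log(K+1)\|\boldsymbol\gamma-\boldsymbol\tau\|_\infty .
$$

**Interpretation:** A single Dirac spike already attains the orders $B$ and $B^2$ in (6) and (7). No number or arrangement of spikes exceeds them by more than a constant factor. The factor $\chi$ cannot be dropped (Remark 1 in Section 4.1). The logarithm in (8) is absent for well-separated spikes, as follows from [1, Section 4]. The next result shows that it appears at half the Rayleigh length.

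**Theorem 3 (Necessity of the logarithm).** *For the Dirac PSF and every $64\le K\le N-1$, there are a configuration $\boldsymbol\gamma$ with minimum separation $1/(2B)$ and a vector $\mathbf v\in\{0,1\}^K$ such that $\|\dot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v]\|\gtrsim B\log K$.*

The proof is in Section 4.3.

### 2.2 Geometry of the VarProSD Objective

Write $\widehat{\mathbf R}=\frac1L\mathbf Y\mathbf Y^{\mathsf H}$.

**Theorem 4 (Global smoothness).** *For every data matrix $\mathbf Y$ and every $\boldsymbol\gamma\in\mathbb R^K$,*

$$
\|\nabla^2\ell(\boldsymbol\gamma)\|\le\Theta:=\frac{\beta^2}4\big(\lambda_{\max}(\widehat{\mathbf R})-\lambda_{\min}(\widehat{\mathbf R})\big).
$$

*Hence, from any point, a gradient step of size $0<\alpha\le1/\Theta$ decreases $\ell$ by at least $\frac\alpha2\|\nabla\ell\|_2^2$.*

For the local theory, let $\mathbf Y_0=\mathbf A_{\boldsymbol\tau}\mathbf X$ and $\mathbf R_0=\frac1L\mathbf Y_0\mathbf Y_0^{\mathsf H}$. As in [1], let $\mathbf R=\widehat{\mathbf R}-\mathbf R_0-c\mathbf I$ with $c\in\mathbb R$ arbitrary. Let $\ell_0$ be the objective for the data $\mathbf Y_0$, and let $\mu$ and $\nu$ be the smallest and largest eigenvalues of $\nabla^2\ell_0(\boldsymbol\tau)$. A closed form of this matrix is given in [1, Section 2.2].

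**Theorem 5 (Basin of convexity at any configuration).** *Suppose that $\mu>0$, and set*

$$
\varrho=\frac{\mu}{8\beta^2\sqrt{\nu\|\mathbf R_0\|}}. \tag{9}
$$

*Assume that*

$$
4\beta^2\|\mathbf R\|\le\mu,\qquad 2s_g\sqrt K\,\|\mathbf R\|<\mu\varrho. \tag{10}
$$

*Then $\frac\mu2\mathbf I\preceq\nabla^2\ell\preceq2\nu\mathbf I$ on the ball $\|\boldsymbol\gamma-\boldsymbol\tau\|_2\le\varrho$. The ball contains exactly one stationary point $\boldsymbol\gamma_\star$, and*

$$
\|\boldsymbol\gamma_\star-\boldsymbol\tau\|_2\le2s_g\sqrt K\,\|\mathbf R\|/\mu .
$$

*Gradient descent with step $1/(2\nu)$, started in the ball, converges to $\boldsymbol\gamma_\star$ with contraction factor $1-\mu/(4\nu)$.*

Both theorems are proved in Section 4.4.

**Interpretation:** Clustering can make the objective flat, but it cannot make it rough. Two cases for the Dirac PSF illustrate (9).

For well-separated spikes, the conditioning bounds of [1] give $\varrho\gtrsim\kappa^{-2}/B$, where $\kappa$ is $\|\mathbf X\|$ divided by the smallest row norm of $\mathbf X$. This is the order of the radius in [1, Theorem 1].

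For two spikes at distance $\Delta\to0$, with $\mathbf X\mathbf X^{\mathsf H}=L\mathbf I$, Taylor expansion gives
$$
\mu=\nu=\|\mathbf P_{\boldsymbol\tau}^\perp\mathbf a'(\tau_1)\|_2^2\sim\tfrac{\Delta^2}4\|\mathbf P_{\boldsymbol\tau}^\perp\mathbf a''(\tau_1)\|_2^2\asymp NB^4\Delta^2 .
$$
Since $\|\mathbf R_0\|\asymp N$, we get $\varrho\asymp\Delta$. This order is optimal, because exchanging the spikes gives a second minimizer at distance $\sqrt2\Delta$.

### 2.3 Discretization of the Spike Locations

**Theorem 6 (Rounding to a grid).** *Let $0<\delta\le1/(\pi B)$ with $T/\delta$ an integer, and let $\boldsymbol\gamma\in\mathbb R^K$.*

*(a) There is $\boldsymbol\gamma'\in(\delta\mathbb Z)^K$ with $\|\boldsymbol\gamma'-\boldsymbol\gamma\|_\infty\le\delta$ and*

$$
\|\mathbf P_{\boldsymbol\gamma'}-\mathbf P_{\boldsymbol\gamma}\|\lesssim\chi B\delta .
$$

*(b) There is $\boldsymbol\gamma'\in(\delta\mathbb Z)^K$, with entries distinct modulo $T$, such that*

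$$
\|\mathbf P_{\boldsymbol\gamma'}-\mathbf P_{\boldsymbol\gamma}\|\lesssim\chi\,(B\delta+KB^2\delta^2)\log(K+1).
$$

The proof is in Section 4.5.

**Interpretation:** If $\|\mathbf P_{\boldsymbol\gamma'}-\mathbf P_{\boldsymbol\gamma}\|\le\varepsilon$, then every signal with spikes at $\boldsymbol\gamma$ is approximated on $\boldsymbol\gamma'$ with relative error $\varepsilon$, however much its amplitudes cancel. For $\chi=1$ and $\varepsilon\le1$, it suffices to take $B\delta$ of order $\varepsilon$ in (a) and of order $\varepsilon/\sqrt{K\log(K+1)}$ in (b). The setting of [7, 8] is the Dirac case with a continuum of samples. It follows by letting $N\to\infty$ at fixed $B$ and $\delta$, since the constants do not depend on $N$ and the normalized inner products are Riemann sums.

## 3 Key Technical Lemmas about Polynomials with Prescribed Zeros

### 3.1 The Orthogonal Complement as a Space of Polynomials

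Let $\mathcal T_n$ be the span of the functions $e^{\mathsf j\pi(2i-n-1)z/T}$, $i\in[n]$. Identify $\mathbf x\in\mathbb C^N$ with

$$
F(z)=\sum_ic_ie^{\mathsf j\omega_iz}\in\mathcal T_N,\qquad c_i=\overline{\widehat g(f_i)}\,x_i,\qquad \|F\|^2:=\sum_i\frac{|c_i|^2}{p_i}=\|\mathbf x\|_2^2 .
$$

For real $t$ we have $F^{(n)}(t)=\mathbf a^{(n)}(t)^{\mathsf H}\mathbf x$. The range of $\mathbf P_{\boldsymbol\gamma}^\perp$ therefore consists of the functions that vanish on $\boldsymbol\gamma$, with multiplicity. Up to a zero-free factor, $F$ is a polynomial of degree at most $N-1$ in $w=e^{\mathsf jhz}$. Hence this range is

$$
\mathcal M_{\boldsymbol\gamma}=q_{\boldsymbol\gamma}\mathcal T_{N-K},\qquad q_{\boldsymbol\gamma}(z)=\prod_k\sin\frac{\pi(z-\gamma_k)}T .
$$

It has a basis depending analytically on $\boldsymbol\gamma$, so $\mathbf P_{\boldsymbol\gamma}$ is real analytic.

Put $\phi(z)=\frac\pi T\cot\frac{\pi z}T$. The first two derivatives of $q_{\boldsymbol\gamma+t\mathbf v}/q_{\boldsymbol\gamma}$ at $t=0$ are

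$$
u_1(z)=-\sum_kv_k\phi(z-\gamma_k),\qquad u_2(z)=u_1(z)^2+\sum_kv_k^2\phi'(z-\gamma_k). \tag{11}
$$

Let $\mathbf U_1,\mathbf U_2:\mathcal M_{\boldsymbol\gamma}\to\mathcal T_N$ be multiplication by $u_1,u_2$, extended by zero on $\mathcal M_{\boldsymbol\gamma}^\perp$.

**Lemma 7.** *With $\mathbf P=\mathbf P_{\boldsymbol\gamma}$, we have $\dot{\mathbf P}=-\mathbf P\mathbf U_1-(\mathbf P\mathbf U_1)^{\mathsf H}$, and*

$$
\|\dot{\mathbf P}\|=\|\mathbf P\mathbf U_1\|,\qquad 
\|\dot{\mathbf P}\|_{\mathrm F}\le\sqrt2\|\mathbf U_1\|_{\mathrm F},\qquad 
\|\ddot{\mathbf P}\|_*\le8\|\mathbf U_1\|_{\mathrm F}^2+2\|\mathbf U_2\|_* .
$$

The proof is in Appendix B. No pseudoinverse appears in these bounds. The multipliers (11) are large near dense clusters, and we shall show that every $F\in\mathcal M_{\boldsymbol\gamma}$ is small there.

### 3.2 An Equivalent Norm on Horizontal Lines

The next lemma is the only place where the PSF enters the proof of Theorem 2. It is a finite version of the classical approximation of log-convex functions by power series with positive coefficients [11].

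**Lemma 8.** *There are finitely many weights $\eta_m>0$ and heights $y_m$, with $|y_m|\ge1/W$, such that*

$$
\|F\|_\circ^2:=\sum_m\frac{\eta_m}T\int_0^T|F(x+\mathsf jy_m)|^2dx
$$

*satisfies $\chi^{-1}\|F\|\lesssim\|F\|_\circ\lesssim\|F\|$ on $\mathcal T_N$.*

*Proof.* The sequence $V_i=-\log\bar p_i$ is convex. For each $t\in[N]$, choose an affine function $\lambda\le V$ with $\lambda(t)=V_t$. The set $\{i:\lambda(i)\ge V_i-1\}$ is an interval containing $t$.

Take a minimal subfamily $I_1,I_2,\dots$ of these intervals covering $[N]$, ordered from left to right. Denote their functions by $\lambda_m$ and their contact points by $t_m$. Minimality gives $I_m\cap I_{m+2}=\emptyset$. Hence $t_m<t_{m+2}$, and the affine function $\lambda_{m+2}-\lambda_m$ is below $-1$ at $t_m$ and above $1$ at $t_{m+2}$. It is then below $-1$ for $i\le t_m$ and above $1$ for $i\ge t_{m+2}$.

Fix $i$, and split the indices $m$ according to their parity and to whether $t_m\le i$. In each of the four classes, the terms $e^{\lambda_m(i)}$ decrease from the largest one with ratio at most $1/e$. Each term is at most $e^{V_i}$, and some term is at least $e^{V_i-1}$. Therefore

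$$
e^{-1}/\bar p_i\le\sum_me^{\lambda_m(i)}\le7/\bar p_i .
$$

Write $e^{\lambda_m(i)}=\eta_me^{-2\omega_iy_m}$. If $|y_m|<1/W$, move $y_m$ to the nearer of $\pm1/W$. This changes the term by a factor between $e^{-2}$ and $e^2$. By Parseval's identity,

$$
\|F\|_\circ^2=\sum_i\frac{|c_i|^2}{p_i^\circ},\qquad \frac1{p_i^\circ}:=\sum_m\eta_me^{-2\omega_iy_m}\asymp\frac1{\bar p_i},
$$

and (5) gives the claim. ∎

Put $\mathcal K(y)=\sum_ip_i^\circ e^{-2\omega_iy}$. The Cauchy–Schwarz inequality and the definition of $p_i^\circ$ give

$$
|F^{(n)}(x+\mathsf jy)|\le W^n\sqrt{\mathcal K(y)}\,\|F\|_\circ,\qquad \sum_m\eta_m\mathcal K(y_m)=N. \tag{12}
$$

### 3.3 The Local Density of the Spikes

Take representatives $\gamma_k\in[0,T)$, and let $\Gamma$ be the multiset of the $3K$ points $\gamma_k+nT$, $|n|\le1$. For $|\operatorname{Im}z|\ge1/W$, let $r_1\le\dots\le r_{3K}$ be the distances from $z$ to these points. Define the continuous function

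$$
D(z)=\max_m\frac m{r_m}.
$$

A closed disc of radius $r$ about $z$ contains at most $D(z)r$ points of $\Gamma$. Since $r_m\ge\max(1/W,m/D)$,

$$
\sum_m\frac1{r_m}\lesssim D\log(K+1),\qquad \sum_m\frac1{r_m^2}\le\int_0^\infty\min\Big(W^2,\frac{D^2}{t^2}\Big)dt=2DW. \tag{13}
$$

**Lemma 9.** *Let $F^\sharp(z)^2=\sum_{n\ge0}(2W)^{-2n}|F^{(n)}(z)|^2$. For $F\in\mathcal M_{\boldsymbol\gamma}$ and $|\operatorname{Im}z|\ge1/W$,*

$$
|F(z)|\le e^{2e}e^{-D(z)/W}F^\sharp(z).
$$

*Proof.* Since $|F|\le F^\sharp$, we may assume $D/W\ge2e$. Taylor's formula gives $|F(\zeta)|\le F^\sharp(z)e^{2W|\zeta-z|}$.

Choose $m$ with $D=m/r_m$ and put $r=r_m$. Then $F$ has at least $m$ zeros within distance $r$ of $z$. Jensen's formula on the circle of radius $er$ gives

$$
|F(z)|\le e^{-m+2eWr}F^\sharp(z)=e^{-Wr(D/W-2e)}F^\sharp(z).
$$

The claim follows because $Wr\ge1$. ∎

The next lemma is a Hilbert-type inequality in which a weight replaces the separation hypothesis.

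**Lemma 10.** *For $|y|\ge1/W$ and any numbers $(v_s)_{s\in\Gamma}$,*

$$
\int_{\mathbb R}\Big|\sum_{s\in\Gamma}\frac{v_s}{x+\mathsf jy-s}\Big|^2e^{-D(x+\mathsf jy)/W}dx\lesssim W\sum_s|v_s|^2 .
$$

*Proof.* For $\lambda>0$, the set $\Omega_\lambda=\{x\in\mathbb R:D(x+\mathsf jy)\le\lambda\}$ is closed and nonempty. Put

$$
d_s=\min_{x\in\Omega_\lambda}|x+\mathsf jy-s|\ge|y|,
$$

and place a unit mass at each point $s+\mathsf jd_s$.

Suppose that a box $I\times(0,|I|]$ contains one of these points. Then some $x\in\Omega_\lambda$ satisfies $|x+\mathsf jy-s'|\le2|I|$ for all $s'\in I$. The box therefore has mass at most $2\lambda|I|$. So the masses form a Carleson measure with constant $2\lambda$.

For $x\in\Omega_\lambda$ we have $|x+\mathsf jy-s|\ge\max(d_s,|x-s|)\ge|x-s+\mathsf jd_s|/\sqrt2$. Consequently,

$$
\Big|\frac1{x+\mathsf jy-s}-\frac1{x-s+\mathsf jd_s}\Big|\le\frac{2\sqrt2\,d_s}{(x-s)^2+d_s^2}.
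$$

The real and imaginary parts of $1/(x-s+\mathsf jd_s)$ are multiples of the conjugate Poisson kernel and the Poisson kernel. Let $\mathcal P$ denote Poisson extension and $\mathcal H$ the Hilbert transform. For $\varphi\in L^2$ supported in $\Omega_\lambda$, we obtain

$$
\Big|\int\frac{\varphi(x)\,dx}{x+\mathsf jy-s}\Big|\lesssim\big|\mathcal P\mathcal H\varphi\big|(s+\mathsf jd_s)+\mathcal P|\varphi|(s+\mathsf jd_s).
$$

By Carleson's theorem (Appendix A), the sum over $s$ of the squares of these quantities is $\lesssim\lambda\|\varphi\|_2^2$. By duality,

$$
\int_{\Omega_\lambda}\Big|\sum_s\frac{v_s}{x+\mathsf jy-s}\Big|^2dx\lesssim\lambda\sum_s|v_s|^2 .
$$

Set $\lambda=Wt$ and integrate against $e^{-t}dt$ over $(0,\infty)$. ∎

### 3.4 Norms of Multiplication Operators

Let $\mathcal S=\{z:0\le\operatorname{Re}z\le T,\ |\operatorname{Im}z|\ge1/W\}$.

**Lemma 11.** *Let $u$ be meromorphic with real poles, and suppose that $\mathbf U:F\mapsto uF$ maps $\mathcal M_{\boldsymbol\gamma}$ into $\mathcal T_N$. Put*

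$$
J_n(u)=\sup_{|y|\ge1/W}\int_0^T\big(|u|^ne^{-D/W}\big)(x+\mathsf jy)\,dx .
$$

*Then*

$$
\|\mathbf U\|_{\mathrm F}^2\lesssim\chi^2BJ_2(u),\qquad 
\|\mathbf U\|_*\lesssim\chi BJ_1(u),\qquad 
\|\mathbf U\|\lesssim\chi\sup_{\mathcal S}|u|e^{-D/W}.
$$

*Proof.* By Lemma 8, replacing $\|\cdot\|$ by $\|\cdot\|_\circ$ on both spaces changes each of the three norms by a factor $\lesssim\chi$. We work with $\|\cdot\|_\circ$.

By (12), $F^\sharp(x+\mathsf jy)^2\le\frac43\mathcal K(y)\|F\|_\circ^2$. By Lemma 9, evaluation at $z=x+\mathsf jy$ therefore has norm $\lesssim e^{-D(z)/W}\sqrt{\mathcal K(y)}$ on $\mathcal M_{\boldsymbol\gamma}$. For an orthonormal basis $(F_n)$ of $\mathcal M_{\boldsymbol\gamma}$, the square of this norm equals $\sum_n|F_n(z)|^2$. Thus

$$
\sum_n\|uF_n\|_\circ^2\lesssim\sum_m\frac{\eta_m\mathcal K(y_m)}T J_2(u)=BJ_2(u).
$$

Next, for $F\in\mathcal M_{\boldsymbol\gamma}$ and $H\in\mathcal T_N$,

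$$
\langle\mathbf UF,H\rangle_\circ=\sum_m\frac{\eta_m}T\int_0^T(uF\overline H)(x+\mathsf jy_m)\,dx .
$$

The form $(F,H)\mapsto F(z)\overline{H(z)}$ has rank one and norm $\lesssim e^{-D(z)/W}\mathcal K(y)$. The triangle inequality for the nuclear norm and (12) give the second bound.

Finally, Parseval's identity gives $\int_0^T(F^\sharp)^2dx\le\frac43\int_0^T|F|^2dx$ on every horizontal line. Together with Lemma 9, this gives the third bound. ∎

We also need three elementary estimates of $\phi$. Let $z=x+\mathsf jy\in\mathcal S$, and put $r(a)=\operatorname{dist}(z,a+T\mathbb Z)$ for real $a$. Then

$$
\Big|\phi(z-a)-\sum_{|n|\le1}\frac1{z-a-nT}\Big|\lesssim\frac1T\qquad(0\le a<T), \tag{14}
$$

$$
\int_0^T|\phi'(t+\mathsf jy)|\,dt\le\pi W, \tag{15}
$$

$$
|\phi(z-a)-\phi(z-b)|\lesssim\frac{|a-b|}{r(a)r(b)}\qquad(a,b\in\mathbb R). \tag{16}
$$

The difference in (14) is holomorphic for $|\operatorname{Re}(z-a)|<2T$ and bounded as $|y|\to\infty$, and scaling gives the factor $1/T$. Estimate (15) follows from $\phi'(\zeta)=-\sum_n(\zeta-nT)^{-2}$. Estimate (16) follows from the subtraction formula for the cotangent and from $|\sin(\pi(z-a)/T)|\ge2r(a)/T$. Note that the $K$ numbers $r(\gamma_k)$ occur among the distances $r_m$ in (13).

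## 4 Proof of Main Results

### 4.1 Proof of Theorem 1

Take $\mathbf v=\mathbf e_k$. Every function in the range of $\mathbf U_1$ vanishes at the other $K-1$ spikes. Such functions form a space containing $\mathcal M_{\boldsymbol\gamma}$ with codimension one. So $\mathbf P\mathbf U_1$ has rank at most one, and $\dot{\mathbf P}$ has rank at most two.

Translations are isometries of $\mathcal T_N$. By Lemma 7, the norm bound therefore follows from the identity

$$
\max\{\|\phi F\|/\|F\|:\ 0\ne F\in\mathcal T_N,\ F(0)=0\}=s_g. \tag{17}
$$

To prove it, write $F=(w-1)\sum_{i=1}^{N-1}b_ie^{\mathsf j\omega_iz}$ and set $b_0=b_N=0$. Since $\phi=\frac{\mathsf jh}2\frac{w+1}{w-1}$, the coefficients of $F$ and of $-\mathsf j\phi F$ are

$$
c_i=b_{i-1}-b_i,\qquad d_i=\tfrac h2(b_{i-1}+b_i). \tag{18}
$$

For $\psi,\Psi$ as in (4), summation by parts gives

$$
\sum_id_i\psi_i=\sum_{i<N}b_i(\Psi_{i+1}-\Psi_i)=\sum_ic_i\Psi_i .
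$$

Maximize the modulus subject to $\sum p_i|\psi_i|^2=1$, $\sum|c_i|^2/p_i=1$ and $\sum c_i=0$. Maximizing first over $\psi$ gives the left side of (17). Maximizing first over $c$ gives $s_g$.

*(a)* Here $p_i=1$. The discrete Wirtinger inequality states that $\sum|b_{i-1}-b_i|^2\ge4\sin^2\frac\pi{2N}\sum|b_i|^2$, with equality for $b_i=\sin(\pi i/N)$. Also,

$$
\sum|b_{i-1}+b_i|^2+\sum|b_{i-1}-b_i|^2=4\sum|b_i|^2 .
$$

Hence $s_g=\frac h2\cot\frac\pi{2N}$. For the extremal sequence,

$$
\sum_{i=1}^{N-1}\sin\frac{\pi i}N\,w^{i-1}=\frac{\sin(\pi/N)\,(1+w^N)}{1-2w\cos(\pi/N)+w^2}.
$$

So the extremal $F$ vanishes at $0$ and at $(m+\frac12)T/N$ for $1\le m\le N-2$. Take these $N-1$ points as $\boldsymbol\gamma$, with $\gamma_k=0$. Then $\mathcal M_{\boldsymbol\gamma}=\mathbb CF$. Moreover $\phi F\perp F$, because $\sum(b_{i-1}^2-b_i^2)=0$. Thus $\|\mathbf P\mathbf U_1\|=\|\phi F\|/\|F\|=s_g$.

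*(b)* Regard $F$ as a form of degree $N-1$ in the two variables $e^{\pm\mathsf jhz/2}$. Then $\|F\|$ is the Euclidean norm of its symmetric tensor, which is invariant under unitary changes of variables. Hence the functions $\cos^{N-1-n}(hz/2)\sin^n(hz/2)$ are orthogonal, with squared norms proportional to $n!\,(N-1-n)!$.

Those with $n\ge1$ span $\{F(0)=0\}$. Multiplication by $\cot(hz/2)$ lowers $n$ by one and multiplies the squared norm by $(N-n)/n$. This factor is largest at $n=1$, so $s_g=\frac h2\sqrt{N-1}$. That number equals $(\sum p_i\omega_i^2/\sum p_i)^{1/2}$, the speed for $K=1$.

Part (c) is proved in Appendix C. ∎

**Remark 1.** Let $N=3$, $p=(1,\chi^{-2},1)$ and $\boldsymbol\gamma=(0,T/2)$. The constant in (5) is exactly $\chi$. In (18) we have $c=(-1,0,1)$ and $d=(h/2,h,h/2)$, which are orthogonal. Hence $\|\partial\mathbf P_{\boldsymbol\gamma}/\partial\gamma_1\|\ge h\chi/\sqrt2\ge\chi B$. The linear dependence on $\chi$ in (6) and (8) is therefore necessary.

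### 4.2 Proof of Theorem 2

Assign the coefficient $v_k$ to each of the three copies of $\gamma_k$ in $\Gamma$. By (14), on $\mathcal S$,

$$
|u_1(z)|\lesssim\Big|\sum_{s\in\Gamma}\frac{v_s}{z-s}\Big|+\frac{\|\mathbf v\|_1}T. \tag{19}
$$

Lemma 10 and $K<N$ give

$$
J_2(u_1)\lesssim W\|\mathbf v\|_2^2+\frac KT\|\mathbf v\|_2^2\lesssim B\|\mathbf v\|_2^2 .
$$

By (11) and (15),

$$
J_1(u_2)\le J_2(u_1)+\pi W\|\mathbf v\|_2^2\lesssim B\|\mathbf v\|_2^2 .
$$

Lemma 11 now yields $\|\mathbf U_1\|_{\mathrm F}\lesssim\chi B\|\mathbf v\|_2$ and $\|\mathbf U_2\|_*\lesssim\chi B^2\|\mathbf v\|_2^2$. With Lemma 7, this proves (6) and (7).

By (13) and (19), $|u_1|\lesssim\|\mathbf v\|_\infty\big(D\log(K+1)+B\big)$ on $\mathcal S$. Since $De^{-D/W}\le W$, the last bound of Lemma 11 proves (8). ∎

### 4.3 Proof of Theorem 3

Rescale so that $T=N$ and $B=1$. Let $\mathcal G$ consist of the $N$ points of $\frac12+\mathbb Z$ in $(-N/2,N/2]$. An element of $\mathcal T_N$ can take arbitrary values on $\mathcal G$, and $\langle F,H\rangle=\frac1N\sum_{\mathcal G}F\overline H$. The Dirichlet kernel $Q(x)=\sin(\pi x)/\sin(\pi x/N)$ satisfies $\langle F,Q\rangle=F(0)$ and

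$$
\frac N{\pi|x|}\le|Q(x)|\le\frac N{2|x|},\qquad x\in\mathcal G. \tag{20}
$$

Let $d$ be the largest point of $\mathcal G$ not exceeding $\sqrt K$. Take the $K+1$ points of $\mathcal G$ nearest to $0$, remove $\pm d$, and add $0$. This defines $K$ spikes with minimum separation $\frac12$. Call the unoccupied points of $\mathcal G$ free. Apart from $\pm d$, they satisfy $|x|\ge K/2$. Set $v_k=1$ if $|\gamma_k|<d$, and $v_k=0$ otherwise.

The function $F=Q(\cdot-d)-Q(\cdot+d)$ equals $\pm N$ at $\pm d$. It vanishes at $0$ and on the rest of $\mathcal G$. Hence $F\in\mathcal M_{\boldsymbol\gamma}$ and $\|F\|^2=2N$.

Let $H\in\mathcal T_N$ equal $Q$ at the free points and $0$ on the rest of $\mathcal G$. Every $G\in\mathcal M_{\boldsymbol\gamma}$ satisfies $\langle G,H\rangle=\langle G,Q\rangle=G(0)=0$, so $\mathbf PH=H$. By (20) and $d^2\le K$,

$$
N\|H\|^2\lesssim Q(d)^2+N^2/K\lesssim Q(d)^2 .
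$$

The multiplier $u_1$ is odd and has no pole at a free point. Therefore $\langle u_1F,H\rangle=2Q(d)u_1(d)$, and

$$
\|\dot{\mathbf P}\|\ge\frac{|\langle u_1F,H\rangle|}{\|F\|\|H\|}\gtrsim|u_1(d)|\ge\sum_{m=1}^{2d-1}\phi(m).
$$

For $K\ge64$ we have $2d\le N/4$, so $\phi(m)\ge\pi/(4m)$ throughout this sum. The sum is thus $\gtrsim\log K$. ∎

### 4.4 Proof of Theorem 4 and Theorem 5

Since $\operatorname{tr}\mathbf P_{\boldsymbol\gamma}=K$ is constant, for every $c\in\mathbb R$,

$$
\mathbf v^{\mathsf T}\nabla^2\ell(\boldsymbol\gamma)\mathbf v=-\tfrac12\operatorname{tr}\big(\ddot{\mathbf P}_{\boldsymbol\gamma}[\mathbf v](\widehat{\mathbf R}-c\mathbf I)\big). \tag{21}
$$

Apply (7), with $c$ the midpoint of the spectrum of $\widehat{\mathbf R}$. This gives the Hessian bound in Theorem 4, and the descent estimate follows from Taylor's formula.

For Theorem 5, write $\ell_0=\frac12\|\mathbf E\|_{\mathrm F}^2$ with $\mathbf E(\boldsymbol\gamma)=L^{-1/2}\mathbf P_{\boldsymbol\gamma}^\perp\mathbf Y_0$. By (7) and polarization, the second differential of $\mathbf E$ has norm at most $b=\beta^2\|\mathbf R_0\|^{1/2}$ everywhere. By (9), $b\varrho=\mu/(8\sqrt\nu)\le\sqrt\mu/8$.

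Fix a unit direction. At $\boldsymbol\tau$ we have $\mathbf E=\mathbf 0$ and $\sqrt\mu\le\|\dot{\mathbf E}\|_{\mathrm F}\le\sqrt\nu$. Throughout the ball, it follows that

$$
\tfrac78\sqrt\mu\le\|\dot{\mathbf E}\|_{\mathrm F}\le\tfrac98\sqrt\nu,\qquad 
\|\mathbf E\|_{\mathrm F}\|\ddot{\mathbf E}\|_{\mathrm F}\le b\varrho\sqrt\nu+\tfrac12(b\varrho)^2\le\tfrac{17}{128}\mu .
$$

We have $\ddot\ell_0=\|\dot{\mathbf E}\|_{\mathrm F}^2+\operatorname{Re}\langle\mathbf E,\ddot{\mathbf E}\rangle$. By (21), (7) and (10), $|\ddot\ell-\ddot\ell_0|\le\frac12\beta^2\|\mathbf R\|\le\mu/8$. Hence $\frac{65}{128}\mu\le\ddot\ell\le\frac{195}{128}\nu$, which proves the Hessian bounds.

Since $\nabla\ell_0(\boldsymbol\tau)=\mathbf 0$, Theorem 1 gives

$$
|\partial_k\ell(\boldsymbol\tau)|=\tfrac12|\operatorname{tr}(\partial_k\mathbf P_{\boldsymbol\tau}\,\mathbf R)|\le s_g\|\mathbf R\| .
$$

Let $\alpha=1/(2\nu)$. On the ball, the map $\boldsymbol\gamma\mapsto\boldsymbol\gamma-\alpha\nabla\ell(\boldsymbol\gamma)$ has Lipschitz constant at most $1-\alpha\mu/2$. It moves $\boldsymbol\tau$ by at most $\alpha s_g\sqrt K\|\mathbf R\|<\alpha\mu\varrho/2$, so it maps the ball into itself. Banach's fixed-point theorem gives the remaining assertions. ∎

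### 4.5 Proof of Theorem 6

We may assume $0\le\gamma_1\le\dots\le\gamma_K<T$. In both parts we move along a segment $\boldsymbol\gamma^t=\boldsymbol\gamma+t\mathbf v$, $0\le t\le1$. Below, $u_1$ and $D$ refer to $\boldsymbol\gamma^t$, and $z\in\mathcal S$.

*(a)* We use the rounding rule of first-order sigma-delta quantization [12]. Choose $\gamma_k'\in\delta\mathbb Z$ so that $\gamma_1'+\dots+\gamma_k'$ is a grid point nearest to $\gamma_1+\dots+\gamma_k$. The partial sums of $\mathbf v=\boldsymbol\gamma'-\boldsymbol\gamma$ are then at most $\delta/2$ in modulus, and $|v_k|\le\delta$. Summation by parts, with (14) and (15), gives

$$
\Big|\sum_kv_k\phi(z-\gamma_k)\Big|\le\frac\delta2\big(|\phi(z-\gamma_K)|+\pi W\big)\lesssim\delta W .
$$

Since $\delta\le1/W\le r(\gamma_k)$, we have $r(\gamma_k^t)\le2r(\gamma_k)$. By (16) and (13),

$$
\sum_k|v_k|\,|\phi(z-\gamma_k^t)-\phi(z-\gamma_k)|\lesssim\delta^2\sum_kr(\gamma_k^t)^{-2}\lesssim\delta D .
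$$

Thus $|u_1|\lesssim\delta(W+D)$. Lemmas 7 and 11 give $\|\dot{\mathbf P}_{\boldsymbol\gamma^t}[\mathbf v]\|\lesssim\chi B\delta$, and we integrate over $t$.

*(b)* Extend configurations to all indices by $\gamma_{k+K}=\gamma_k+T$. Let $\boldsymbol\theta$ be the Euclidean projection of $\boldsymbol\gamma$ onto the polyhedron $\{\theta_{k+1}-\theta_k\ge\delta\text{ for all }k\}$. Since $K\delta<T$, this set is nonempty and some constraint is slack at $\boldsymbol\theta$.

Put $\mathbf v=\boldsymbol\theta-\boldsymbol\gamma$. The optimality conditions give $v_k=\lambda_{k-1}-\lambda_k$, where $\lambda_k\ge0$ vanishes if the $k$th constraint is slack. The slack constraints divide the indices into runs. In a run $\{a,\dots,b\}$ of size $n$, we have $\lambda_{a-1}=\lambda_b=0$, so

$$
\sum_{k=a}^bv_k=0,\qquad v_a\le0\le v_b .
$$

The spikes of this run therefore stay in $[\theta_a,\theta_b]$ for all $t$. This interval has length less than $n\delta$.

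Let $k^*$ maximize $r(\gamma_k^t)$ over the run. Then $r(\gamma_{k^*}^t)\ge n/D$. Subtracting $\phi(z-\gamma_{k^*}^t)$ from each $\phi(z-\gamma_k^t)$ and using (16),

$$
\Big|\sum_{k=a}^bv_k\phi(z-\gamma_k^t)\Big|\lesssim(n\delta)^2\frac Dn\sum_{k=a}^b\frac1{r(\gamma_k^t)}\le K\delta^2D\sum_{k=a}^b\frac1{r(\gamma_k^t)} .
$$

Summing over the runs and applying (13) gives $|u_1|\lesssim K\delta^2D^2\log(K+1)$. By Lemmas 7 and 11,

$$
\|\mathbf P_{\boldsymbol\theta}-\mathbf P_{\boldsymbol\gamma}\|\lesssim\chi KB^2\delta^2\log(K+1).
$$

Finally, round each $\theta_k$ down to $\delta\mathbb Z$. The resulting points are distinct modulo $T$. By (8), this step changes the projector by at most $\beta\delta\log(K+1)$. ∎

## 5 Discussion

In [1], the separation condition provides both the lower and the upper curvature bounds. We have shown that only the lower bound needs it. A dense group of spikes enlarges the multipliers (11) polynomially in the local density, while it makes the functions they act on exponentially small.

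Three limitations remain. First, we have not computed $c_1$, so Theorem 4 gives the scaling of a safe step size rather than a numerical value. Second, Theorem 2 involves the sampling bandwidth $B$, whereas Theorem 1(c) involves only the effective bandwidth of the PSF. When $B$ is much larger than $B_{\mathrm{eq}}$ and the spikes are well separated, the radius in [1] exceeds (9). We do not know whether $B$ can be replaced by $B_{\mathrm{eq}}$ in (6) and (7) for the Gaussian PSF. Third, we have no matching lower bound for the grid step in Theorem 6(b).

## Appendix A: Prior Art on Carleson Measures

Lemma 10 uses the following classical theorem [13, Theorem I.5.6]. Let $\sigma$ be a positive measure on the upper half-plane with $\sigma(I\times(0,|I|])\le A|I|$ for every interval $I$. Then

$$
\int|\mathcal P\varphi|^2d\sigma\lesssim A\|\varphi\|_2^2\qquad\text{for all }\varphi\in L^2(\mathbb R),
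$$

where $\mathcal P\varphi(s+\mathsf jd)=\frac1\pi\int\frac{d}{(x-s)^2+d^2}\,\varphi(x)\,dx$. We also use that the conjugate Poisson integral of $\varphi\in L^2$ equals $\mathcal P\mathcal H\varphi$, and that $\|\mathcal H\varphi\|_2=\|\varphi\|_2$ [13, Chapter III].

## Appendix B: Proof of Lemma 7

Let $\mathbf U(t)$ multiply $\mathcal M_{\boldsymbol\gamma}$ by $q_{\boldsymbol\gamma+t\mathbf v}/q_{\boldsymbol\gamma}$ and annihilate $\mathcal M_{\boldsymbol\gamma}^\perp$. Then $\mathbf U(0)=\mathbf P^\perp$ and $\mathbf P_{\boldsymbol\gamma+t\mathbf v}\mathbf U(t)=\mathbf 0$. Differentiating once and twice gives

$$
\dot{\mathbf P}\mathbf P^\perp=-\mathbf P\mathbf U_1,\qquad 
\ddot{\mathbf P}\mathbf P^\perp=-2\dot{\mathbf P}\mathbf U_1-\mathbf P\mathbf U_2 .
$$

Differentiating $\mathbf P^2=\mathbf P$ shows that $\mathbf P\dot{\mathbf P}\mathbf P$ and $\mathbf P^\perp\dot{\mathbf P}\mathbf P^\perp$ vanish. This gives the formula for $\dot{\mathbf P}$ and the first two norm relations. It also gives

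$$
\mathbf P\ddot{\mathbf P}\mathbf P^\perp=2\mathbf P\mathbf U_1^2-\mathbf P\mathbf U_2 .
$$

This block and its adjoint each have nuclear norm at most $2\|\mathbf U_1\|_{\mathrm F}^2+\|\mathbf U_2\|_*$.

Differentiating $\mathbf P^2=\mathbf P$ twice gives

$$
\mathbf P\ddot{\mathbf P}\mathbf P=-2\mathbf P\dot{\mathbf P}^2\mathbf P,\qquad 
\mathbf P^\perp\ddot{\mathbf P}\mathbf P^\perp=2\mathbf P^\perp\dot{\mathbf P}^2\mathbf P^\perp .
$$

The nuclear norms of these two blocks add up to $2\|\dot{\mathbf P}\|_{\mathrm F}^2\le4\|\mathbf U_1\|_{\mathrm F}^2$. Summing over the four blocks completes the proof. ∎

## Appendix C: Proof of Theorem 1(c)

This is a discrete form of the Poincaré inequality for log-concave densities [14], proved by the usual Hardy-type argument.

Let $m=TB_{\mathrm{eq}}$, $I=\{i:i\ge(N+1)/2\}$ and $S_i=\sum_{n\ge i}p_n$. By log-concavity, $S_i/p_i$ is nonincreasing. By symmetry, $p$ is maximal at the first index of $I$. Hence, for $i\in I$,

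$$
S_i\le mp_i,\qquad S_{i+1}\le(1-1/m)S_i .
$$

By (18), $|d_i|\le h\sum_{n\ge i}|c_n|$. Telescoping gives $\sum_{n\ge i}p_nS_n^{-1/2}\le2S_i^{1/2}$. The Cauchy–Schwarz inequality then yields

$$
\frac{|d_i|^2}{p_i}\le2h^2m\sum_{n\ge i}\Big(\frac{S_n}{S_i}\Big)^{1/2}\frac{|c_n|^2}{p_n},\qquad i\in I .
$$

For fixed $n$, the sum of $(S_n/S_i)^{1/2}$ over $i\in I$ with $i\le n$ is at most $(1-\sqrt{1-1/m})^{-1}\le2m$. Thus $\sum_{i\in I}|d_i|^2/p_i\le4h^2m^2\|F\|^2$.

The other half of the indices is treated symmetrically, using $|d_i|\le h\sum_{n\le i}|c_n|$. By (17), $s_g\le\sqrt8\,hm<18B_{\mathrm{eq}}$. ∎

## References

[1] M. Kalra, M. Ferreira Da Costa and K. Lee. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593, 2026.

[2] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.

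[3] D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. arXiv:1909.01927, 2019.

[4] M. Ferreira Da Costa and Y. Chi. Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073, 2022.

[5] S. Michelena, M. Ferreira Da Costa and J. Picheral. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585, 2026.

[6] Y. Bresler and A. Macovski. Exact maximum likelihood parameter estimation of superimposed exponential signals in noise. *IEEE Trans. Acoust. Speech Signal Process.* 34, 1986.

[7] X. Chen, D. M. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.

[8] D. Cai, X. Chen, X. Shao and Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385, 2026.

[9] W. O. Alexander and R. Redheffer. The excess of sets of complex exponentials. *Duke Math. J.* 34, 1967.

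[10] A. M. Sedletskii. The stability of the completeness and minimality in $L^2$ of a system of exponential functions. *Mat. Zametki* 15, 1974.

[11] J. Clunie and T. Kővari. On integral functions having prescribed asymptotic growth II. *Canad. J. Math.* 20, 1968.

[12] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 2003.

[13] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[14] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
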